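\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\matr}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\title{Solving the TAP Equations of Compressed Sensing\\ Takes Logarithmically or Polynomially Many Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify how fast iterative algorithms can solve the Thouless-Anderson-Palmer (TAP) equations of compressed sensing, subject to their usual stability condition. We treat invariant ensembles with bounded spectrum, Gaussian noise and bounded, possibly mismatched, priors. The algorithms combine entrywise Lipschitz maps of unrestricted memory with products by the singular vector matrix, and the large-system limit is taken first. The optimal number of iterations for accuracy $\eps$ is either $(2+o(1))\log(1/\eps)/\log(1/\rho_*)$ or lies between $\eps^{-c}$ and $O(\eps^{-6})$. The first case occurs exactly when $\rho_*<1$, where $\rho_*$ is the least Almeida-Thouless parameter among the replica solutions that are no more informative than Bayes-optimal expectation propagation. The lower bounds rest on a rigidity theorem: whatever the memory terms, the output field is Gaussian up to $\eps$ times a polynomial in the number of iterations. The upper bounds use knowledge of the true model, but no hypothesis on replica symmetry breaking.
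\end{abstract}

\section{Introduction}
In compressed sensing one estimates a signal $\matr x$ with $K$ independent and identically distributed (iid) entries from $N<K$ measurements
\begin{equation}
\matr y=\matr A\matr x+\matr n
\end{equation}
corrupted by Gaussian noise $\matr n$. When $\matr A$ comes from an invariant ensemble, the standard approximation of the posterior mean is a solution of the Thouless-Anderson-Palmer (TAP) equations \cite{Adatap}. For iid matrices, these are the fixed-point equations of approximate message passing (AMP) \cite{DMM}.

\c{C}akmak, Opper, Winther and Fleury \cite{COWF} used dynamical functional theory to describe a general class of iterations for solving these equations. They singled out one choice of memory terms that keeps the fields Gaussian. Assuming convergence and a weak long-term response, they found it consistent with the replica ansatz. They left three matters open: the other designs, the conditions for dynamical instability, and the relation to expectation propagation (EP).

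Our aim is to treat these matters for the whole class at once. We ask how many iterations the \emph{best} design needs to satisfy the TAP equations and their stability condition to accuracy $\eps$. For bounded priors, which may differ from the true one, we obtain three answers in the large-system limit.

First, Gaussian fields are not a matter of design. Every algorithm whose error decays faster than all powers of the number of iterations obeys the replica ansatz. Second, geometric convergence is possible exactly when some replica solution is strictly stable in the sense of de Almeida and Thouless (AT) \cite{AT} and is no more informative than Bayes-optimal EP. We find the optimal rate in this case. Third, in all remaining cases the equations can still be solved, and the number of iterations required is polynomial in $1/\eps$. There is no intermediate behaviour. Moreover, the polynomial case can occur even though a stable replica solution exists.

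Section~II fixes the model and the class of algorithms. Section~III states the results and gives two examples. Section~IV describes the effective process. Section~V derives the field statistic of an arbitrary design and the lower bounds. Sections~VI and~VII construct the logarithmic and the polynomial algorithm. Section~VIII concludes.

\subsection{Related works}
State evolution for invariant ensembles was developed in \cite{MaPing,RSF,Tak19,Fan}, with proofs based on the conditioning method of \cite{Bolt}. The AT condition is known to govern particular iterations: see \cite{Bolt} for the Sherrington-Kirkpatrick (SK) model, \cite{CO} for the rate of a memory-free iteration with invariant couplings, and \cite{TK} for mismatched EP. Section~VI is a variant of these arguments. Lemma~\ref{lem:ep} is a version, for our setting, of the optimality of Bayesian message passing \cite{CMW,Tak22}. These works do not bound how fast other designs can solve the TAP equations.

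Huang and Sellke \cite{HS} show that low-degree algorithms do not find gapped local optima of the SK model, and that Langevin dynamics does not find them in spherical models without a field. Our lower bounds also cover marginally stable solutions. These can be found, so the obstruction has to be quantitative.

Building on \cite{Subag}, Montanari \cite{Mon} introduced incremental AMP and constructed approximate TAP solutions of the SK model under a hypothesis on the Parisi measure. Non-monotone drifts appear in \cite{EMS}, and a replica-symmetric stage followed by an incremental one in \cite{Sellke}. Section~VII borrows this architecture. Its new element is a choice of drift that works for every model considered here, in the presence of an unknown signal. For a replica symmetry breaking approach to mismatched inference that changes the fixed-point equations, see \cite{ASP}.

\subsection{Notations}
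Vectors and matrices are bold and $(\cdot)^\dagger$ is the transpose. Scalar functions act entrywise. We put $\langle\matr u\rangle=K^{-1}\sum_ku_k$ and $\|\matr u\|^2=\langle\matr u^2\rangle$. For random variables $\|\cdot\|$ is the $L^2$ norm, and $|\cdot|$ is the Euclidean norm of a list of coefficients. The letter $Z$ denotes an independent standard Gaussian variable. Positive constants $c,C$ depend only on the model and may change from line to line.

\section{Preliminaries}
The following is in force everywhere.
\begin{assumption}\label{ass}
We have $\matr A=\matr U\matr\Sigma\matr O$, where $\matr U$ is orthogonal and $\matr O$ is a $K\times K$ Haar matrix independent of $(\matr U,\matr\Sigma)$, and $N/K\to\alpha<1$. We condition on $\matr\Sigma$. The diagonal matrix $\matr S=\matr\Sigma^\dagger\matr\Sigma$ has entries in a fixed interval $[0,s_+]$, and their empirical law tends to a law $\mu$ of mean one. The signal has prior $p_0$ and the noise has precision $\xi_0\in(0,\infty)$; they are independent of each other and of the matrices. The estimator postulates a prior $p$ and a precision $\xi\in(0,\infty)$. Both priors have bounded support, and neither is a point mass.
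\end{assumption}
We write $X\sim p_0$ and $s\sim\mu$.

\subsection{The R-transform}
Since $\mu(\{0\})\geq1-\alpha$, each $\chi>0$ equals $\E(\gamma+\xi s)^{-1}$ for a unique $\gamma>0$. Put $V(\chi)=1/\chi-\gamma$ and $V(0)=\xi$. Then $V=\xi-{\rm R}$, where ${\rm R}$ is the R-transform of $\xi{\bf I}-\xi\matr A^\dagger\matr A$ used in \cite{COWF}. Define
\begin{equation}
W_\chi=\frac{1}{1+\chi(\xi s-V(\chi))},\quad
\Lambda_\chi=(V(\chi)-\xi s)W_\chi,\quad
\ell(\chi)=\E\Lambda_\chi^2,\quad
\nu(\chi)=\frac{\xi^2}{\xi_0}\E[sW_\chi^2].
\end{equation}
We have $W_\chi=1+\chi\Lambda_\chi$, $\E W_\chi=1$, $\E\Lambda_\chi=0$ and $V=\xi\E[sW_\chi]$. The implicit function theorem, applied to $\E\Lambda_\chi=0$, shows that $V$ is analytic on $[0,\infty)$ and that
\begin{equation}
{\rm R}'=-V'=\frac{\ell}{1+\chi^2\ell},\qquad \E W_\chi^2=1+\chi^2\ell.\label{Rprime}
\end{equation}
The function $W_\chi$ is largest at the atom $s=0$. Hence, uniformly in $\chi\geq0$,
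\begin{equation}
\frac{c}{1+\chi}\leq W_\chi\leq\frac1{1-\alpha},\quad
\frac{c}{1+\chi}\leq V\leq\xi,\quad |\Lambda_\chi|\leq C,\quad
\ell\geq(1-\alpha)V^2.\label{bounds}
\end{equation}
In particular $V$ and $\chi V$ are Lipschitz on $[0,\infty)$. We also need
\begin{equation}
V(\chi)-V(\chi')\geq\chi^2{\rm R}'(\chi)\,(1/\chi-1/\chi'),\qquad\chi,\chi'>0.\label{concave}
\end{equation}
To see this, note that $1\leq\E[W_\chi^2/W_{\chi'}]$ by Cauchy-Schwarz, and substitute $(\chi'W_{\chi'})^{-1}=(\chi W_\chi)^{-1}+1/\chi'-1/\chi+V(\chi)-V(\chi')$.

\subsection{TAP equations and the replica ansatz}
Let $\eta_v(Y)$ be the mean of the law proportional to $e^{Yz-vz^2/2}p({\rm d}z)$. It is analytic and strictly increasing in $Y$. Its derivatives are cumulants, so each is uniformly bounded. In terms of $\matr Y=v\matr\psi$, the TAP equations of \cite{COWF} read
\begin{equation}
\matr m=\eta_v(\matr Y),\quad \matr Y=v\matr m+\xi\matr A^\dagger(\matr y-\matr A\matr m),\quad v=V(\chi),\quad\chi=\langle\matr D\rangle,
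\end{equation}
with $\matr D=\eta_v'(\matr Y)$. They come with the stability condition ${\rm R}'(\chi)\langle\matr D^2\rangle\leq1$ \cite{Plefka,Adatap}. This is the same as $\ell\langle(\matr D-\chi)^2\rangle\leq1$, because
\begin{equation}
\ell\langle(\matr D-\chi)^2\rangle-1=(1+\chi^2\ell)\big({\rm R}'\langle\matr D^2\rangle-1\big).\label{twoforms}
\end{equation}

For $\chi\geq0$ and $q>0$, let $v=V(\chi)$ and $Y=vX+\sqrt qZ$. We call $(\chi,q)$ a \emph{replica solution} if
\begin{equation}
\chi=\E\eta_v'(Y),\qquad q=\nu(\chi)+\ell(\chi)\,\E\big(\eta_v(Y)-X-\chi\sqrt qZ\big)^2.\label{replica}
\end{equation}
At a solution the last expectation equals $\E(\eta_v(Y)-X)^2-\chi^2q$, so the solutions form a compact set. The \emph{AT parameter} is
\begin{equation}
\rho(\chi,q)=\ell(\chi)\,\E(\eta_v'(Y)-\chi)^2>0.
\end{equation}

Let $\mmse(\lambda)=\E\Var(X\mid\sqrt\lambda X+Z)$, a strictly decreasing function. The state evolution of Bayes-optimal EP \cite{MaPing,RSF} is $\lambda_0=0$, $\lambda_{j+1}=\Psi(\Phi(\lambda_j))$, where
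\begin{equation}
\Phi(\lambda)=\frac1{\mmse(\lambda)}-\lambda,\qquad\Psi(\gamma)=\frac1{\E(\gamma+\xi_0s)^{-1}}-\gamma.
\end{equation}
Both maps have nonnegative derivatives by Jensen's inequality, and $0<\Psi\leq\xi_0$. Thus $\lambda_j$ increases to the least fixed point $\lambda_*$. We call a replica solution \emph{accessible} if $v^2/q\leq\lambda_*$, and set
\begin{equation}
\rho_*=\min\{\rho(\chi,q):(\chi,q)\text{ is an accessible replica solution}\},\qquad\min\emptyset=\infty.
\end{equation}

\subsection{Algorithms}
An algorithm stores vectors on two sides. At the start the \emph{signal side} is empty, and the \emph{spectral side} holds the diagonal of $\matr S$ and $\tilde{\matr y}=\matr\Sigma^\dagger\matr U^\dagger\matr y$. A \emph{round} has two halves. An entrywise function of all signal-side vectors is multiplied by $\matr O$ and stored on the spectral side. Then an entrywise function of all spectral-side vectors is multiplied by $\matr O^\dagger$ and stored on the signal side. The output is a fixed number $\chi\geq0$ and an entrywise function $\matr Y$ of the signal side.

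On each side, every coordinate may use its own iid auxiliary randomness. The functions are square integrable and continuous in $s$. They are Lipschitz in the other stored entries, uniformly in $s$ and in the auxiliary randomness. They may depend on the model and on the target accuracy, but not on $K$. No bound is imposed on their Lipschitz constants.

This class contains the general dynamics of \cite{COWF} with Lipschitz nonlinearities, at one round per step. It also contains EP and the long-memory algorithms of \cite{Tak19,Fan}, with parameters set by state evolution.

Put $v=V(\chi)$, $\matr m=\eta_v(\matr Y)$ and $\matr D=\eta_v'(\matr Y)$. The algorithm has \emph{accuracy} $\eps$ if the limits in probability, as $K\to\infty$, satisfy
\begin{equation}
\|\matr Y-v\matr m-\xi\matr A^\dagger(\matr y-\matr A\matr m)\|\leq\eps,\quad
|\langle\matr D\rangle-\chi|\leq\eps,\quad
\ell(\chi)\langle(\matr D-\chi)^2\rangle\leq1+\eps.\label{acc}
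\end{equation}
Let $T(\eps)$ be the least number of rounds of an algorithm with accuracy $\eps$.

\section{The Main Results}
\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following hold for all sufficiently small $\eps$.
\begin{enumerate}
\item[(a)] In every case, $T(\eps)\leq C\eps^{-6}$.
\item[(b)] If $\rho_*<1$, then $\displaystyle T(\eps)=\frac{2\log(1/\eps)}{\log(1/\rho_*)}+O(\log\log(1/\eps))$.
\item[(c)] If $\rho_*\geq1$, then $T(\eps)\geq\eps^{-c}$.
\end{enumerate}
\end{theorem}
The replica solution need not be unique, and the critical case $\rho_*=1$ is included. The lower bounds come from the next result, which assumes nothing about response functions or memory terms.
\begin{theorem}\label{thm:rigid}
Under Assumption~\ref{ass} there is a constant $C$ with the following property. Let an algorithm with $T$ rounds have accuracy $\eps\leq1$, and put $\bar\eps=(T+3)^C\eps$. Then, for some $q\leq C$, the limiting law $(X,Y)$ of the entries of $(\matr x,\matr Y)$ can be coupled with a standard Gaussian $Z$ independent of $X$ so that
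\begin{equation}
\|Y-vX-\sqrt qZ\|\leq\bar\eps.
\end{equation}
Moreover, $(\chi,q)$ satisfies \eqref{replica} up to $\bar\eps$, and $\rho(\chi,q)\leq1+\bar\eps$.
\end{theorem}

\subsection{Example-1: Overestimated noise precision}
Take any $\mu$ and $p_0$, let $p$ be uniform on $\{\pm1\}$, and suppose $\sqrt{2\xi_0/\pi}<1-\mu(\{0\})$. Then case (c) holds for all large $\xi$.

Indeed, $\eta_v=\tanh$, and a replica solution has $q\geq\nu\geq v^2/\xi_0$ by Cauchy-Schwarz. Bounding the Gaussian density gives $\chi\leq2/\sqrt{2\pi q}$, so $\chi v\leq\sqrt{2\xi_0/\pi}$. Now $\chi V(\chi)$ is a function of $\xi\chi$ alone that increases to $1-\mu(\{0\})$. Hence $\xi\chi$ stays bounded as $\xi\to\infty$. It follows that $v$ and $\sqrt q$ are of order $\xi$, that ${\rm R}'$ is of order $\xi^2$, and that $\E\eta_v'(Y)^2$ is of order $1/\xi$. By \eqref{twoforms}, $\rho>1$.

\subsection{Example-2: A stable solution is not enough}
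Let $\matr A$ have iid Gaussian entries of variance $1/N$, let $p_0$ be uniform on $\{\pm1\}$, and let $\alpha\leq\mmse(1)$. Take $p(\pm1)\propto e^{\pm h}$ and $\xi=\xi_0\geq h^2$. For large $h$ there is a replica solution with $\rho<1$, and yet case (c) holds.

Here $\eta_v(Y)=\tanh(Y+h)$ and ${\rm R}'=v^2/\alpha$. With $\tau^2=q/v^2$ and $D=\eta_v'(Y)$, the equations become
\[
\chi=\E D,\qquad v=\xi(1-v\chi/\alpha),\qquad\tau^2=1/\xi+\E(\eta_v(Y)-X)^2/\alpha.
\]
On the box $\chi\leq\alpha/\xi$, $1/\xi\leq\tau^2\leq2/\xi$, both expectations are exponentially small in $\xi$. Brouwer's theorem gives a solution in the box, and it has $\rho<1$.

Next, solutions of $1/\lambda=1/\xi+\mmse(\lambda)/\alpha$ are fixed points of $\Psi\circ\Phi$, and one lies in $(0,1)$. So an accessible solution has $1\leq\tau^2\leq1+4/\alpha$. If $v\geq\xi/2$, then $v^2\E D^2$ is of order $v$. Otherwise $v\chi\geq\alpha/2$. The density of $Y$ is at most $1/v$, so for some $l=l(\alpha)$,
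\[
\alpha/4\leq v\E[D;|Y+h|\leq l]\leq(v^2\E D^2)^{1/2}\,\mathbb P(|Y+h|\leq l)^{1/2}.
\]
The probability tends to zero as $h\to\infty$, uniformly in $v$. In both cases $v^2\E D^2\to\infty$, so $\rho>1$.

\section{The Effective Process}
We describe each side by a probability space. The signal space carries $X$ and standard Gaussians $g_1,g_2,\ldots$. The spectral space carries $s$, a noise variable $n\sim\mathcal N(0,1/\xi_0)$ and standard Gaussians $\tilde g_0,\tilde g_1,\ldots$. These variables and the auxiliary randomness are all independent. Put $\tilde X=\|X\|\tilde g_0$ and $\tilde y=s\tilde X+\sqrt s\,n$.

The matrix $\matr O$ is replaced by a linear isometry $\cO$ between growing subspaces of the two $L^2$ spaces, starting from $\cO X=\tilde X$. To multiply a variable $a$, split it into its projection $a_\parallel$ on the current domain and a remainder $a_\perp$, and set
\begin{equation}
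\cO a=\cO a_\parallel+\|a_\perp\|\,\tilde g,\label{rule}
\end{equation}
where $\tilde g$ is the next unused Gaussian. None is used if $a_\perp=0$. Products by $\cO^{-1}$ are defined symmetrically, using the $g_j$.

\begin{lemma}\label{lem:se}
On each side, the joint empirical law of the stored vectors converges in probability, in quadratic Wasserstein distance, to the law of the corresponding variables. This remains true if $\matr x$ is stored as well.
\end{lemma}
\begin{IEEEproof}
This is the usual conditioning argument \cite{RSF,Tak19,Fan}. Regard $\matr O\matr x$ as the first product. Given the earlier products, $\matr O$ is Haar distributed between the orthogonal complements of the vectors involved \cite[Lemma~1]{Tak19}. Hence \eqref{rule} holds at finite $K$, with $\tilde g$ replaced by a uniform unit vector in a subspace of bounded codimension. That vector is within $o(1)$ of a fresh iid Gaussian vector. The law of large numbers gives convergence of the Gram matrices and closes the induction. If $a_\perp=0$ in the limit, replace the product by the limiting linear combination of earlier ones. This changes all later vectors by $o(1)$ and keeps the limiting Gram matrices nonsingular.
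\end{IEEEproof}

From now on we work with the effective process, adding products for the sake of analysis when needed. With $k=Y-vm$ and $e=m-X$, the first quantity in \eqref{acc} tends to
\begin{equation}
\|\cR(k,e)-\xi\sqrt s\,n\|,\qquad\text{where }\ \cR(k,e)=\cO k+\xi s\,\cO e.\label{res}
\end{equation}
For any $H$, $P$ and $\chi$, direct substitution shows that
\begin{equation}
e=P+\chi H,\quad k=H-V(\chi)e\quad\Longrightarrow\quad\cR(k,e)=(\cO H-\Lambda_\chi\cO P)/W_\chi.\label{block}
\end{equation}

\subsection{The information available to an algorithm}
\begin{lemma}\label{lem:ep}
After $j$ rounds, every signal-side variable $a$ satisfies $\|a-X\|^2\geq\mmse(\lambda_j)$. Conversely, $j\geq1$ rounds suffice to compute $X+H$, where $H$ is a linear combination of the $g_i$ with variance $1/\lambda_j$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal K$ be the span of the signal-side inputs and outputs of the algorithm's products so far. Let $X_\perp$ be the part of $X$ orthogonal to $\mathcal K$, and let $d=\|X_\perp\|^2$. Then $d$ is also the squared distance from $\tilde X$ to $\cO\mathcal K$.

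In a product by $\cO^{-1}$ we may assume that the input has unit norm and is orthogonal to $\cO\mathcal K$. The output is then $\beta X_\perp+\sqrt{1-\beta^2d}\,g$ for a number $\beta$ and a fresh $g$. Since $X-X_\perp$ is known, this amounts to a Gaussian observation of $X$ with precision $\beta^2/(1-\beta^2d)$. The new squared distance is $d(1-\beta^2d)$, so $1/d$ grows by exactly that precision. The same holds for products by $\cO$ and observations of $\tilde X$.

Consequently $1/d=\lambda+\gamma$ at all times. Here $\lambda$ is the total precision of the observations of $X$, and $\gamma-1/\E X^2$ is that of the observations of $\tilde X$ other than $\tilde y$. After a product by $\cO$ we have $d\geq\mmse(\lambda)$, that is, $\gamma\leq\Phi(\lambda)$. After a product by $\cO^{-1}$ we have $d\geq\E(\gamma+\xi_0s)^{-1}$, that is, $\lambda\leq\Psi(\gamma)$. In particular $d$ stays positive. By monotonicity, $\lambda\leq\lambda_j$ after $j$ rounds. Equality holds if each input is the current posterior mean, which is a Lipschitz function. The sufficient statistic is then the required $X+H$.
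\end{IEEEproof}

\subsection{A step that preserves Gaussian fields}
The following is the step of orthogonal AMP \cite{MaPing}.
\begin{lemma}\label{lem:step}
Let $v=V(\chi)$. Suppose the algorithm holds $Y=vX+H$, where $H$ is a linear combination of the $g_i$ and of auxiliary Gaussians. Let $F$ be Lipschitz with $\E F'(Y)=0$, and put $P=F(Y)-(1-\chi v)X$. Then one round produces $vX+H^+$, where $H^+$ is a linear combination of the $g_i$, $\cO P$ is a linear combination of the $\tilde g_i$, and
\begin{equation}
\cO H^+=\Lambda_\chi\cO P+\xi W_\chi\sqrt s\,n,\qquad\|H^+\|^2=\ell\|P\|^2+\nu.\label{step}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Compute $\cO^{-1}[\Lambda_\chi\cO F(Y)+\xi W_\chi\tilde y]$. The identity $(1-\chi v)\Lambda_\chi+\xi sW_\chi=v$ gives the first formula. By \eqref{rule}, a variable orthogonal to all $g_i$ is mapped into the span of the $\tilde g_i$, and symmetrically. Gaussian integration by parts shows that $P$ is orthogonal to all $g_i$. Since $\E\Lambda_\chi=0$, the variable $\cO H^+$ is then orthogonal to all $\tilde g_i$. The variance follows by independence.
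\end{IEEEproof}

\section{The Field Statistic of an Arbitrary Design}
We split the field into a Gaussian part and a memory term. Stability implies that a passage through the two sides cannot amplify the memory term to leading order. A memory term that survives must then be close to an explicit variable, which depends on Gaussians that have not yet been drawn. Causality limits how far this is possible.

\subsection{Coordinates}
Consider the algorithm of Theorem~\ref{thm:rigid}. By \eqref{acc}, $\chi$ and $\|Y\|$ are at most $C$. Put
\[
r=Y-vX,\qquad f(z)=\sqrt\ell\,\big(\eta_v(vX+z)-X-\chi z\big),\qquad\bar\Lambda=\Lambda_\chi/\sqrt\ell.
\]
Each derivative of $f$ of positive order is bounded. By \eqref{acc}, \eqref{res} and \eqref{block},
\begin{equation}
\|\cO r-\bar\Lambda\,\cO f(r)-\xi W_\chi\sqrt s\,n\|\leq C\eps,\qquad|\E f'(r)|\leq C\eps,\qquad\E f'(r)^2\leq1+\eps.\label{three}
\end{equation}
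We add one initial round for $\cO X$ and two final rounds for $\cO r$ and $\cO f(r)$. In this section $T$ denotes the new total. Whenever a half-round is missing or creates no new direction, we multiply a fresh auxiliary Gaussian.

After relabelling, the domain of $\cO$ has an orthonormal basis $a_1,g_1,\ldots,a_T,g_T$ with $\cO a_j=\tilde g_j$. Write $b_j=\cO g_j$. Let $\cF_j$ be generated by $X$, the auxiliary randomness and $g_1,\ldots,g_{j-1}$. Then $a_j$ is $\cF_j$-measurable. Likewise, $b_j$ does not involve $\tilde g_i$ for $i>j$. Expand
\[
r=\sum_j(\theta_jg_j+w_ja_j),\qquad f(r)=\sum_j(d_jg_j+e_ja_j),
\]
and define
\[
u_t=\sum_{j\geq t}w_ja_j,\qquad\sigma_t^2=\sum_{j\geq t}\theta_j^2,\qquad\Omega_t^2=\sum_{j\geq t}d_j^2,\qquad r_t=r-u_{t+1}.
\]
The memory term is $u_1$. Note that $r_t$ is an $\cF_t$-measurable variable plus $\sum_{j\geq t}\theta_jg_j$, and that $\sigma_t,\Omega_t\leq C$.

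Pair the first relation in \eqref{three} with $\cO u_t=\sum_{j\geq t}w_j\tilde g_j$. The variable $\bar\Lambda\,\cO u_t$ has norm $\|u_t\|$. It is orthogonal to every $\tilde g_j$ and to $b_j$ for $j<t$. The noise term contributes nothing. Hence
\begin{equation}
\|u_t\|\leq\Omega_t+C\eps.\label{spec}
\end{equation}

\subsection{The shape of the memory term}
For coefficients $\beta$ supported on $j\geq t$, let $g(\beta)=\sum\beta_jg_j$. Let $\partial_\beta$ be the derivative in the direction $\beta$, and put $\partial^*_\beta F=g(\beta)F-\partial_\beta F$. If $F$ is smooth in $(g_j)_{j\geq t}$ with bounded derivatives, Gaussian integration by parts gives
\begin{equation}
\E\partial^*_\beta F=0,\qquad\|\partial^*_\beta F\|^2=|\beta|^2\|F\|^2+\|\partial_\beta F\|^2.\label{ibp}
\end{equation}
Let $d^t=(d_j1_{j\geq t})_j$, $A_t=\|f''(r_t)\|$ and
\[
Q_t=\partial^*_{d^t}f'(r_t)=g(d^t)f'(r_t)-(d^t\cdot\theta)f''(r_t).
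\]
We have $\Omega_t^2=\E[g(d^t)f(r)]$. Subtract $(d^t\cdot\theta)\E f'(r)=O(\eps\Omega_t)$ and $\E\partial^*_{d^t}f(r_t)=0$. Then expand $f$ and $f'$ to first order around $r_t$. The remainders are at most $C|u_{t+1}|^{3/2}$, so H\"older's inequality yields
\begin{equation}
\Omega_t^2=\E[Q_tu_{t+1}]+O\big(\Omega_t(\|u_{t+1}\|^{3/2}+\eps)\big).\label{pair}
\end{equation}
By \eqref{three}, \eqref{spec} and \eqref{ibp},
\begin{equation}
\|Q_t\|^2\leq\Omega_t^2(1+C\Omega_{t+1}+C\eps)+(d^t\cdot\theta)^2A_t^2.\label{Qnorm}
\end{equation}
We use these relations twice. Cauchy-Schwarz in \eqref{pair}, with $|d^t\cdot\theta|\leq\Omega_t\sigma_t$, gives
\begin{equation}
\Omega_t\leq\big(1+C\sigma_t^2+C\Omega_{t+1}^{1/2}\big)\Omega_{t+1}+C\eps.\label{slow}
\end{equation}
If instead we expand $\|Q_t-u_{t+1}\|^2$ using \eqref{spec}, \eqref{pair} and \eqref{Qnorm}, the terms $\Omega_t^2$ cancel. This leaves
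\begin{equation}
\|Q_t-u_{t+1}\|\leq|d^t\cdot\theta|A_t+CE_t,\qquad E_t=\Omega_t^{5/4}+(\eps\Omega_t)^{1/2}+\eps.\label{shape}
\end{equation}

\subsection{A doubling inequality}
On its own, \eqref{slow} allows growth that is exponential in $T$. We exclude this with \eqref{shape} and the following bound.
\begin{lemma}\label{lem:nondeg}
Let $\mathcal V_t=\E\Var(f'(r_t)\mid\cF_t)$. There is an integer $k\geq1$, depending only on the model, such that $\mathcal V_t^{1/2}\geq c(\sigma_tA_t+\sigma_t^k)$.
\end{lemma}
\begin{IEEEproof}
Write $vX+r_t=y+\sigma Z$, with $\sigma=\sigma_t$ and $y$ measurable with respect to $\cF_t$. As $\|y\|\leq C$, the variable $y$ lies in a fixed compact interval $I$ with probability at least $1/2$. The function $\eta_v'$ is analytic and not constant. By compactness there is $k$ with $\sum_{i=1}^k|\eta_v^{(i+1)}|\geq c$ on $I$ for all $v\in[0,\xi]$.

Put $\mathcal M^2=\sum_{i=1}^k\sigma^{2i}\E\eta_v^{(i+1)}(y)^2$, so that $\mathcal M\geq c\sigma^k$ for $\sigma\leq1$. Taylor's formula and the equivalence of norms on polynomials of degree at most $k$ give
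\[
\mathcal V_t^{1/2}\geq c\mathcal M-C\sigma^{k+1},\qquad\sigma A_t\leq C\mathcal M+C\sigma^{k+1}.
\]
This proves the claim for $\sigma$ below a constant $\sigma_0$. For $\sigma_0\leq\sigma\leq C$, continuity and compactness give $\mathcal V_t\geq c$, which suffices.
\end{IEEEproof}

\begin{lemma}\label{lem:double}
There are constants $\delta_0,c_0>0$ such that, if $t<t'$, $\sigma_{t'}^2\geq(1-\delta_0^2)\sigma_t^2>0$ and $\Omega_t\leq c_0\sigma_t^{4k}$, then
\begin{equation}
\Omega_t\leq C\Omega_{t'}+C\sigma_t^{-2k}\eps.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\beta=d^t-d^{t'}$ and $Q=\partial_\beta^*f'(r_t)$. The functions $f'$ and $f''$ are bounded and Lipschitz. Replacing $r_{t'}$ by $r_t$ therefore changes them by at most $C(\Omega_t+\eps)^{1/2}$ in $L^4$ and by at most $C(\Omega_t+\eps)$ in $L^2$. Thus $\|Q_t-Q_{t'}-Q\|\leq CE_t$ and $|A_t-A_{t'}|\leq C(\Omega_t+\eps)$.

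The variable $u_{t+1}-u_{t'+1}$ is $\cF_{t'}$-measurable. Also $|\beta\cdot\theta|\leq\delta_0\sigma_t|\beta|$. Using \eqref{shape} at $t$ and at $t'$, we get
\begin{equation}
\|Q-\E[Q\mid\cF_{t'}]\|\leq\sigma_tA_t(\delta_0|\beta|+2\Omega_{t'})+CE_t.\label{causal}
\end{equation}
Since $\beta$ is supported on $t\leq j<t'$, the variable on the left is $\partial^*_\beta F$, where $F=f'(r_t)-\E[f'(r_t)\mid\cF_{t'}]$. By \eqref{ibp} its norm is at least $|\beta|\,\|F\|$. The Hermite expansion of $f'(r_t)$ given $\cF_t$ shows that $\|F\|^2\geq(\sigma_{t'}^2/\sigma_t^2)\mathcal V_t$. For $\delta_0\leq1/2$, Lemma~\ref{lem:nondeg} and \eqref{causal} now give
\[
|\beta|\leq C\delta_0|\beta|+C\Omega_{t'}+C\sigma_t^{-k}E_t.
\]
Fix $\delta_0$ with $C\delta_0\leq1/2$. As $\Omega_t\leq|\beta|+\Omega_{t'}$, we obtain $\Omega_t\leq C\Omega_{t'}+C\sigma_t^{-k}E_t$. For small $c_0$, the last term is at most $\Omega_t/2+C\sigma_t^{-2k}\eps$.
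\end{IEEEproof}

\subsection{Consistency with the replica ansatz}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:rigid}]
The sequences $\sigma_t$ and $\Omega_t$ are nonincreasing and vanish at $T+1$. Let $t_0$ be the least index with $\Omega_{t_0}\leq c_0T^{-2k}$. We move backwards from $T+1$ to $t_0$.

While $\sigma_t^2\leq1/T$, the factor in \eqref{slow} is at most $1+C/T$, so $\Omega_t\leq CT\eps$. The remaining indices have $1/T<\sigma_t^2\leq C$. They form $O(\log T)$ intervals, on each of which $\sigma_t^2$ stays within a factor $1-\delta_0^2$. Apply Lemma~\ref{lem:double} across each interval and \eqref{slow} between neighbouring intervals. Each application turns a bound $\Omega$ into $C\Omega+CT^k\eps$. Hence $\Omega_{t_0}\leq T^C\eps$.

If $t_0>1$, one more use of \eqref{slow} gives $c_0T^{-2k}<\Omega_{t_0-1}\leq T^C\eps$. Since $\Omega_1\leq C$, in either case we may enlarge the exponent and use \eqref{spec} to conclude that
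\begin{equation}
\Omega_1+\|u_1\|\leq\bar\eps=T^C\eps.
\end{equation}
Now $Y=vX+g(\theta)+u_1$, and $g(\theta)$ is Gaussian with variance $q=\sigma_1^2$ and independent of $X$. By \eqref{three},
\begin{equation}
\cO r=\bar\Lambda\sum_je_j\tilde g_j+\xi W_\chi\sqrt s\,n+O(\bar\eps)\quad\text{in }L^2.\label{Or}
\end{equation}
Taking norms gives $q=\E f(g(\theta))^2+\nu+O(\bar\eps)$. The other two claims follow from \eqref{three} on replacing $r$ by $g(\theta)$. A larger exponent absorbs the constants.
\end{IEEEproof}

\subsection{The lower bounds of Theorem~\ref{thm:main}}
Suppose that $T\leq\eps^{-c}$ with $c$ small, so that $\bar\eps\to0$ as $\eps\to0$. Then $q\geq\nu-\bar\eps$, and $(\chi,q)$ lies in a fixed compact rectangle on which $q>0$. Apply to $Y$ the Bayes estimator of the channel $vX+\sqrt qZ$, which is Lipschitz. Lemma~\ref{lem:ep} gives $\mmse(\lambda_*)\leq\mmse(v^2/q)+C\bar\eps$.

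Let $F_1(\chi,q)$ be the sum of the absolute errors in \eqref{replica} and of $(\mmse(\lambda_*)-\mmse(v^2/q))_+$. Let $\hat\rho=\min(\rho_*,1)$ and $F_2=(\hat\rho-\rho)_+$. Then $F_2=0$ wherever $F_1=0$. The Gaussian averages involved are analytic in $(\chi,q)$, because bounded support lets $\eta_v$ and the Bayes estimator extend to complex parameters, uniformly in the real field. The \L ojasiewicz inequality \cite[Thm.~6.4]{BM} states that continuous subanalytic functions on a compact set with this inclusion of zero sets satisfy $F_2\leq CF_1^a$ for some $a>0$. Therefore
\begin{equation}
\rho:=\rho(\chi,q)\geq\hat\rho-C\bar\eps^{\,a}.\label{loj}
\end{equation}

We next bound how fast $\sigma_t$ can fall. For $0\leq\sigma\leq\sqrt q$ let
\[
\varphi(\sigma)^2=\E\Var\big(f(\sqrt{q-\sigma^2}\,Z_1+\sigma Z_2)\mid X,Z_1\big),
\]
where $Z_1,Z_2$ are independent standard Gaussians. This function is nondecreasing. Projecting on $Z_2$ gives
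\[
\varphi(\sigma)^2\geq\sigma^2\E\big(\E[f'\mid X,Z_1]\big)^2\geq\sigma^2(\rho-C\sigma^2).
\]
As $\sum_{j\leq t}e_ja_j$ is $\cF_t$-measurable, we have $(\sum_{j>t}e_j^2)^{1/2}\geq\varphi(\sigma_t)-C\bar\eps$. As $\sum_{j\leq t}\theta_jb_j$ does not involve $\tilde g_j$ for $j>t$, \eqref{Or} gives $\sigma_{t+1}\geq(\sum_{j>t}e_j^2)^{1/2}-C\bar\eps$.

Put $z_t=\min(\sigma_t,c_1T^{-1/2})$ with a small constant $c_1$. Then $z_1=c_1T^{-1/2}$, $z_{T+1}=0$ and
\[
z_{t+1}\geq\min(\rho,1)^{1/2}\Big(1-\frac1{2T}\Big)z_t-C\bar\eps.
\]
Iterating yields $\min(\rho,1)^{T/2}\leq CT^{3/2}\bar\eps$. For small $c$ we have $T\bar\eps^{\,a}\to0$, so \eqref{loj} implies
\begin{equation}
\hat\rho^{\,T/2}\leq T^C\eps.\label{final}
\end{equation}
If $\rho_*\geq1$, this contradicts $T\leq\eps^{-c}$ for small $c$, which proves (c). If $\rho_*<1$, the next section shows that $T(\eps)=O(\log(1/\eps))$. Taking logarithms in \eqref{final} then proves the lower bound in (b).

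\section{The Memory-Free Design}
We prove the upper bound in (b). Let $(\chi,q)$ be accessible with $\rho=\rho_*<1$, and put $F(y)=\eta_v(y)-\chi y$. By Lemma~\ref{lem:ep}, and after adding auxiliary noise if necessary, a bounded number of rounds gives $Y_0=vX+H_0$ with $\|H_0\|^2$ as close to $q$ as we wish.

Given $Y_j=vX+H_j$ with $\|H_j\|^2=q+\Delta_j$, apply Lemma~\ref{lem:step} with
\[
F_j(y)=F(y)-\tfrac12\Delta_jF''(y)-\omega_jy,
\]
where $\omega_j$ is chosen so that $\E F_j'(Y_j)=0$. Raising a Gaussian variance by $\Delta$ changes the mean of a function by $\Delta/2$ times the mean of its second derivative, up to $O(\Delta^2)$. By \eqref{replica}, this gives $\omega_j=O(\Delta_j^2)$. With $P=F-(1-\chi v)X$ and expectations at variance $q$, it also gives
\[
\Delta_{j+1}=\ell\Delta_j\big(\E[F'^2+PF'']-\E[PF'']\big)+O(\Delta_j^2)=\rho\Delta_j+O(\Delta_j^2).
\]
Thus $|\Delta_j|\leq C\rho^j$.

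Let $H,H'$ be jointly Gaussian, each of variance $q$, and independent of $X$. The Hermite expansion gives
\[
\ell\,\|F(vX+H)-F(vX+H')\|^2\leq\rho\|H-H'\|^2.
\]
Rescale $H_j$ and $H_{j+1}$ to variance $q$ and use \eqref{step}. We find
\[
\|H_{j+2}-H_{j+1}\|\leq\sqrt\rho\,\|H_{j+1}-H_j\|+C\rho^j,
\]
so $\|H_{j+1}-H_j\|\leq C\rho^{j/2}$. By \eqref{block} and \eqref{step}, the residual of $Y_j$ is at most $C\|H_{j+1}-H_j\|+C\rho^j$. The other conditions in \eqref{acc} hold up to $C\rho^j$. Hence $2\log(1/\eps)/\log(1/\rho_*)+C$ rounds suffice.

\section{The Incremental Design}
It remains to prove (a). We add artificial noise of small variance $\vartheta$ to the equations, which keeps the susceptibility $\chi$ under control. We also use a penalty $L$. It is chosen last and does not affect the number of rounds. Constants $c,C$ do not depend on $\vartheta$ or $L$.

Since $1/\lambda_j$ is nonincreasing, we can fix $1\leq j\leq C/\vartheta$ with
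\begin{equation}
\xi^2(1/\lambda_j-1/\lambda_{j+1})<\vartheta.\label{pigeon}
\end{equation}

\subsection{A process in continuous time}
Take $v_0,v\in[0,\xi]$, $q\geq0$ and a bounded measurable drift $\kappa\geq0$. Let $M$ solve the differentiated Parisi equation
\begin{equation}
\partial_tM+\tfrac12\partial_y^2M+\kappa(t)M\partial_yM=0,\qquad M(q,\cdot)=\eta_v.
\end{equation}
We use its standard properties, cf.\ \cite{JT}. The maximum principle gives $|M|\leq\sup|\eta_v|$ and $\partial_yM\geq0$. Duhamel's formula gives existence and uniqueness. It also bounds all $y$-derivatives in terms of $\sup\kappa$, so they are Lipschitz in $t$. By Arzel\`a-Ascoli and uniqueness, they converge locally uniformly when $(v,q)$ converges and $\kappa$ converges weakly under a uniform bound.

For a Brownian motion $B$ independent of $X$, define
\[
Y_t=v_0X+B_t+\int_0^t\kappa(u)m_u\,{\rm d}u,\quad m_t=M(t,Y_t),\quad D_t=\partial_yM(t,Y_t),\quad\chi_t=\E D_t.
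\]
It\^o's formula gives
\begin{equation}
{\rm d}m_t=D_t\,{\rm d}B_t,\qquad{\rm d}D_t=-\kappa D_t^2\,{\rm d}t+\partial_y^2M\,{\rm d}B_t,\qquad\dot\chi_t=-\kappa\E D_t^2.\label{ito}
\end{equation}
Finally, put $P_t=m_t-X-\int_0^t\chi_u\,{\rm d}B_u$ and
\begin{equation}
\Gamma(t)=\nu(\chi_0)+\vartheta\E W_{\chi_0}^2+\ell(\chi_0)\|P_0\|^2+\int_0^t\ell(\chi_u)\Var(D_u)\,{\rm d}u.
\end{equation}
Informally, $\Gamma(t)$ is the Gaussian variance that the matrix returns when the process up to time $t$ is fed to it. The process can be run if $\Gamma(t)$ is not much less than $t$. Since $\int_0^q\E D_t^2\,{\rm d}t\leq\sup\eta_v^2$, there is a constant $\bar q\geq\xi^2/\lambda_1$ with $\Gamma\leq\bar q$ for all parameters.

\subsection{Choice of the drift}
Let $z(t)=(t-\Gamma(t))_+$ and $t_0=v_0^2/\lambda_j$. Consider the map
\[
(\kappa,v_0,v,q)\mapsto\Big(L\big(1+\chi_t^2\ell(\chi_t)\big)z(t)1_{[t_0,q]}(t),\ V(\chi_0),\ V(\chi_q),\ \max\{\Gamma(q),t_0\}\Big).
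\]
It preserves the set given by $0\leq\kappa\leq L\bar q/(1-\alpha)$, $v_0,v\in[0,\xi]$ and $q\in[0,\bar q]$. With the weak topology of $L^2[0,\bar q]$ for $\kappa$, this set is compact and convex. The map is continuous by the properties of $M$ and Gronwall's inequality. By the Schauder-Tychonoff theorem it has a fixed point, which we use from now on.

On $[0,t_0]$ we have $\kappa=0$ and $\chi_t=\chi_0$. By Lemma~\ref{lem:ep}, $j$ rounds produce $v_0X+H$ with $\|H\|^2=t_0$. Apply Lemma~\ref{lem:step} with $\chi=\chi_0$ and $F(y)=M(t_0,y)-\chi_0y$. The new noise variance is $\Gamma(t_0)-\vartheta\E W_{\chi_0}^2$. By Lemma~\ref{lem:ep} it is at least $v_0^2/\lambda_{j+1}$. With \eqref{pigeon}, this gives $\Gamma(t_0)>t_0$, and consequently $q=\Gamma(q)$.

Let $t_1\in(t_0,q]$ be the first time after $t_0$ with $\Gamma(t_1)=t_1$. Then $\kappa=0$ on $[0,t_1]$ and $\Gamma'(t_1)\leq1$. Since $t_1\geq\Gamma(0)\geq\vartheta$ and $\chi_0^2t_1\leq\int_0^q\E D_t^2\,{\rm d}t$, we have
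\begin{equation}
\chi_t\leq\chi_0\leq C\vartheta^{-1/2}.\label{chibound}
\end{equation}
On $[0,t_1]$ we have $P_t=\E[P_{t_1}\mid X,B_t]$. By the Hermite expansion, $G(u)=\Gamma(t_1u)/t_1$ is a probability generating function of mean at most one. For $0\leq u<1$, the series $(G(u)-u)/(1-u)^2$ therefore has nonnegative coefficients and constant term $G(0)$. For $-1\leq u<0$ we have $G(u)\geq G(0)+u$. Hence
\begin{equation}
G(u)-u\geq c\vartheta(1-u)^2,\qquad-1\leq u\leq1.\label{pgf}
\end{equation}
In particular $z=0$ on $[0,t_1]$, so $\kappa=L(1+\chi_t^2\ell)z$ on all of $[0,q]$.

By \eqref{Rprime} and \eqref{ito},
\[
\frac{\rm d}{{\rm d}t}V(\chi_t)=Lz\,\ell\,\E D_t^2=Lz(\chi_t^2\ell+\Gamma')=\kappa-Lz\dot z.
\]
Writing $v_t=v_0+\int_0^t\kappa$, we conclude that
\begin{equation}
v_t=V(\chi_t)+\tfrac12Lz(t)^2.\label{cons}
\end{equation}
Thus $v_q=v\leq\xi$ and $z\leq CL^{-1/2}$. Since $\kappa\geq Lz$, it also follows that
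\begin{equation}
\int_0^q(v_t-V(\chi_t))^2\E D_t^2\,{\rm d}t\leq\sup_t(Lz^3)\int_0^q\kappa\E D_t^2\,{\rm d}t\leq C\chi_0L^{-1/2}.\label{verr}
\end{equation}

\subsection{Stability of the endpoint}
We claim that $\Gamma'(q)=\ell(\chi_q)\Var(D_q)\leq1+\eps$ once $L$ is large in terms of $\eps$ and $\vartheta$. Suppose not. By \eqref{twoforms}, ${\rm R}'(\chi_q)\E D_q^2\geq1+c\eps$.

Fix $t<q$ and let $\E_t$ denote expectation given $X$ and $B$ up to time $t$. Put $a(t)=\int_t^q\kappa$ and $\bar D=\E_tD_q>0$. By \eqref{ito} and Jensen's inequality, $u\mapsto1/\E_tD_u$ has derivative at least $\kappa(u)$. Thus $1/D_t\leq1/\bar D-a$, and Cauchy-Schwarz gives
\[
\chi_q^2/\chi_t\leq\E[\bar D^2/D_t]\leq\chi_q-a\E\bar D^2.
\]
Combining this with \eqref{concave} and \eqref{cons}, we get
\begin{equation}
\tfrac12Lz(t)^2=V(\chi_q)-V(\chi_t)-a\geq a\big({\rm R}'(\chi_q)\E\bar D^2-1\big).\label{blow}
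\end{equation}
Since $\eta_v'$ is Lipschitz and $a\leq\xi$,
\[
\E D_q^2-\E\bar D^2\leq C\|Y_q-Y_t-am_t\|^2\leq C\big(q-t+\|m_q-m_t\|^2\big)\leq C_\vartheta\big(q-t+L^{-1/2}\big).
\]
The last step uses $\E D_u^2=\chi_u^2+\Gamma'/\ell$, \eqref{bounds}, \eqref{chibound} and $\Gamma(q)-\Gamma(t)\leq q-t+z(t)$.

So there is $h=h(\eps,\vartheta)\in(0,\vartheta)$ such that, for all large $L$, \eqref{blow} gives $Lz^2\geq c\eps a$ on $[q-h,q]$. On this interval $-\dot a=\kappa\geq Lz\geq(c\eps La)^{1/2}$. Moreover $a(t)>0$ for $t<q$, because $\Gamma'(q)>1$ makes $z$ positive just before $q$. Integrating gives $a(q-h)\geq c\eps Lh^2$. For large $L$ this contradicts $a\leq\xi$, and the claim follows.

\subsection{The algorithm}
\emph{First stage.} Use Lemma~\ref{lem:ep} and auxiliary noise to obtain $v_0X+H_0$ with $\|H_0\|^2=t_1$. Iterate Lemma~\ref{lem:step} with $\chi=\chi_0$ and $F(y)=M(t_1,y)-\chi_0y$. In each of these rounds replace $\xi\tilde y$ by $\xi\tilde y+\sqrt\vartheta\zeta$, with one fixed auxiliary standard Gaussian $\zeta$. The proof of the lemma is unchanged.

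All iterates $H_i$ have variance $\Gamma(t_1)=t_1$. By the Hermite expansion, the correlation of consecutive iterates evolves by $u\mapsto G(u)$. So \eqref{pgf} gives $\|H_{i+1}-H_i\|^2\leq C/(\vartheta i)$. After $C\vartheta^{-3}$ rounds we have consecutive iterates $H,H'$ with $\|H-H'\|\leq\vartheta$. Set $B_{t_1}=H$. Then
\begin{equation}
\cO H'=\Lambda_{\chi_0}\cO P_{t_1}+W_{\chi_0}(\xi\sqrt s\,n+\sqrt\vartheta\zeta).\label{first}
\end{equation}

\emph{Second stage.} Let $\delta=\vartheta^3$, and take $L$ so large that $z\leq\delta$. Put $I=\lceil(q-t_1)/\delta\rceil$ and $u_i=\min(t_1+i\delta,q)$. Choose $t_1=\tau_0\leq\cdots\leq\tau_I=q$ with $\Gamma(\tau_i)=u_i$. Let $\Pi_i=P_{\tau_i}-P_{\tau_{i-1}}$. By the mean value theorem, $\chi_t$ takes a value $\chi^{(i)}$ on $[\tau_{i-1},\tau_i]$ with $\ell(\chi^{(i)})\|\Pi_i\|^2=u_i-u_{i-1}$.

Draw the increments of $B$ on $[t_1,t_1+2\delta]$ from the auxiliary randomness. For $i=1,\ldots,I$, compute in one round
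\begin{equation}
\Xi_i=\cO^{-1}\big[\Lambda_{\chi^{(i)}}\cO\Pi_i\big].\label{second}
\end{equation}
Use $\Xi_i$ as the increment of $B$ on $[u_{i-1}+2\delta,u_i+2\delta]$, and fill in the path with an auxiliary Brownian bridge. This is causal, because $\tau_i\leq u_i+\delta\leq u_{i-1}+2\delta$. It does not require $X$, because $\Pi_i$ is a Lipschitz function of $Y_{t_1}$ and of the path of increments of $B$.

We check by induction that $B$ continues as a Brownian motion independent of the first stage. The integral $\Pi_i=\int_{\tau_{i-1}}^{\tau_i}(D_t-\chi_t)\,{\rm d}B_t$ is orthogonal to all first-stage variables and to the earlier $\Pi$'s. It is orthogonal to all increments of $B$, because its integrand has mean zero. By \eqref{rule}, $\cO\Pi_i$ is a fresh Gaussian. As $\E\Lambda_{\chi^{(i)}}=0$, the bracket in \eqref{second} is orthogonal to the current range of $\cO$. So $\Xi_i$ is a fresh Gaussian of variance $u_i-u_{i-1}$, as required.

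The output is $(Y_q,\chi_q)$, and the number of rounds is at most $C\vartheta^{-3}$. We have $v=V(\chi_q)$ and $\chi_q=\E\eta_v'(Y_q)$, and stability was shown above. Only the first condition of \eqref{acc} remains.

\subsection{Consistency with the TAP equations}
Put $\Pi_0=P_{t_1}$, $\Xi_0=H'$ and $\chi^{(0)}=\chi_0$. Define
\[
\hat e=\sum_{i=0}^I(\Pi_i+\chi^{(i)}\Xi_i),\qquad\hat k=\sum_{i=0}^I\big[\Xi_i-V(\chi^{(i)})(\Pi_i+\chi^{(i)}\Xi_i)\big].
\]
By \eqref{block}, \eqref{first} and \eqref{second},
\begin{equation}
\cR(\hat k,\hat e)=\xi\sqrt s\,n+\sqrt\vartheta\zeta.\label{exact}
\end{equation}
For the actual output, $e=m_q-X$ and $k=Y_q-vm_q$ are given by
\[
e=\Pi_0+\chi_0H+\int_{t_1}^q{\rm d}m_t,\qquad k=H-v_0(\Pi_0+\chi_0H)+\int_{t_1}^q({\rm d}B_t-v_t\,{\rm d}m_t),
\]
where ${\rm d}m_t={\rm d}P_t+\chi_t\,{\rm d}B_t$. We pass from $(k,e)$ to $(\hat k,\hat e)$ in three steps and bound each squared error.

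First, replacing $H$ by $H'$ costs $C(1+\chi_0)^2\vartheta^2\leq C\vartheta$. Second, replacing $v_t$ by $V(\chi_t)$ costs at most $\vartheta$ for large $L$, by \eqref{verr}.

Third, we replace $\chi_t$ by $\chi^{(i)}$. This is done on $[\tau_{i-1},\tau_i]$ in the ${\rm d}P$ integral, and on $[u_{i-1}+2\delta,u_i+2\delta]$ in the ${\rm d}B$ integrals. Let $\tau\in[\tau_{i-1},\tau_i]$. If $\Gamma(\tau)\leq\tau$, then $\tau\in[u_{i-1},u_i+\delta]$. If $\Gamma(\tau)>\tau$, then $\kappa=0$ on $[\tau,\Gamma(\tau)]$ because $\Gamma$ is nondecreasing, so $\chi_\tau=\chi_{\Gamma(\tau)}$. Thus all values being compared are taken by $\chi_t$ on $[u_{i-1},u_{i-1}+3\delta]\cap[0,q]$.

Let $o_i$ be the oscillation of $\chi_t$ on that interval. Monotonicity gives $\sum_io_i\leq3\chi_0$. The functions $V$ and $\chi V$ are Lipschitz, and $\|\Pi_i\|^2\leq C(1+\chi_0)^2\delta$ for $i\geq1$ by \eqref{bounds}. The shift leaves two unmatched end intervals of length at most $2\delta$. By the It\^o isometry and \eqref{chibound}, the third step costs at most
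\[
C\delta(1+\chi_0)^2\Big(1+\sum_io_i^2\Big)\leq C\delta(1+\chi_0)^4\leq C\vartheta.
\]
The linear map $\cR$ is bounded, so \eqref{res} and \eqref{exact} bound the residual by $C\sqrt\vartheta$. The choice $\vartheta=c\eps^2$ gives accuracy $\eps$ in $C\eps^{-6}$ rounds. This completes the proof of Theorem~\ref{thm:main}.

\section{Summary and Outlook}
Under Assumption~\ref{ass}, the single number $\rho_*$ decides how fast Lipschitz iterations can solve the TAP equations with their stability condition in the large-system limit. If $\rho_*<1$, an EP-type iteration has the optimal geometric rate, and no choice of memory terms improves it. If $\rho_*\geq1$, no design beats a power law, and an incremental design attains one. In both cases the replica ansatz holds up to the accuracy times a polynomial in the number of rounds.

Several questions remain. Our exponents in the polynomial case do not match. The parameters of the incremental design come from a fixed-point theorem, and we have not bounded the cost of computing them, although it does not depend on $K$. Unbounded priors, and numbers of rounds that grow with $K$, are not covered.

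\end{document}
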